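# How Much Is Markov Dependence Worth? Optimal Learning Rates for MK-MSVCR under Resampling with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Markov resampling, the chance that a candidate enters the training set depends on samples accepted earlier in the same stage. This paper determines how much that dependence can improve multi-class support vector classification and regression with multiple kernels (MK-MSVCR). We allow every acceptance rule that remembers $r$ samples, works in a fixed number $T$ of stages, and keeps $m$ out of polynomially many independent candidates. We assume noise-free labels, an approximation exponent $0<q<1$ and a complexity exponent $0<s\le2$. For every $r\le m$ we obtain the optimal worst-case learning rate up to logarithmic factors. The lower bound holds for one fixed kernel and all learners, and an MK-MSVCR ensemble attains it for all admissible kernels. With two stages, no rule of bounded memory has a better exponent than random sampling. As the memory grows, the two-stage exponent rises, stays constant while the memory is squared, and then rises again.

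**Keywords:** multi-class classification, Markov resampling, memory, learning rate, minimax lower bound.

## 1. Introduction

The MSVCR machine of Angulo et al. [1] separates two classes and gives the label $0$ to all others. Dong, Chen and Zhang [6] combined it with multiple kernels and trained it in two stages. The first stage fits a preliminary classifier. The second draws the training set as a Markov chain, by comparing each candidate with the current sample. Related schemes appear in [19,20,12]. The learning rate stated in [6] has the same order for Markov samples as for independent ones, so it does not say what the dependence contributes.

Selection of training samples has also been studied elsewhere. Fithian and Hastie [8] and Mineiro and Karampatziakis [16] subsample with a pilot model. Schapire [18] and Freund [9] filter samples over several rounds. Lower bounds on the number of rounds are known for boosting a black-box weak learner [9,13,5] and for sampling from several given distributions [10]. Memory limits have been studied for streaming linear programming [2] and for active learning [11].

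These lower bounds do not cover Markov resampling. Its acceptance rule changes after every accepted sample, so one stage might imitate many rounds. Its memory limit applies only to the acceptance rule, while the learner sees the whole training set. This leads to the following problem:

*If the acceptance probabilities may be redesigned freely, what learning rate can a chain that remembers $r$ samples achieve?*

We solve this problem for noise-free labels, under the approximation and capacity conditions of [6] with $0<q<1$ and $0<s\le2$. The contributions are as follows.

- A lower bound $m^{-\beta_T(\theta)}$ is proved for all $T$-stage rules with memory $r=m^\theta$, up to a power of the logarithm of the number of candidates. The exponent is explicit. No Metropolis form, stationarity or mixing is assumed.
- An algorithm based on MK-MSVCR attains this rate up to logarithmic factors, for every fixed $T$ and all $\theta\in[0,1]$.

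We know of no earlier matching bounds for arbitrary Markov acceptance rules, even for first-order chains.

Section 2 describes the machine and the sampling model. Section 3 gives the algorithm, Section 4 states the bounds, and Section 5 tabulates the exponent. Section 6 concludes. The proofs are in the appendices.

## 2. MK-MSVCR learning machine and resampling model

Let $X$ be a compact metric space, $Y=\{-1,0,1\}$, and $\rho$ a distribution on $Z=X\times Y$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. In [6], $K$ is the mean of several base kernels. The loss is
$$V(y,t)=C_1(1-yt)_+\mathbf 1_{\{y\ne0\}}+C_2t^2\mathbf 1_{\{y=0\}},\qquad 0<C_1,C_2\le1 .$$
Fix $\varepsilon_0\in(0,1)$. The classifier $\phi_f$ equals $\operatorname{sign}f$ where $|f|\ge\varepsilon_0$, and $0$ elsewhere. Write
$$\mathcal E(f)=\int V(y,f(x))\,d\rho,\qquad \mathcal R(\phi)=\rho\{\phi(x)\ne y\}.$$

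**Assumption 1.** $K(x,x)\le1$, and the covering number of the unit ball of $\mathcal H_K$ in the uniform norm satisfies $\ln\mathcal N(\epsilon)\le C_s\epsilon^{-s}$ for all $\epsilon>0$, where $0<s\le2$.

**Definition 1.** For $0<q<1$, the class $\mathcal P_q(K)$ consists of the distributions with
$$\inf_{f\in\mathcal H_K}\{\mathcal E(f)+\lambda\|f\|_K^2\}\le\lambda^q\quad\text{for all }\lambda>0 .$$

This is the approximation condition of [6] together with zero Bayes risk, that is, noise-free labels. Put
$$\sigma=\frac{s(1-q)}{2q}.$$
The letter $C$ denotes positive constants that depend only on $s,q,T,C_s,C_1,C_2,\varepsilon_0$.

**Definition 2.** A *$(T,r,m,M)$-algorithm* reads at most $M$ independent candidates $z_1,z_2,\ldots$ from $\rho$, in $T$ consecutive stages, and accepts at most $m$ of them.

1. Its *record* lists the accepted samples and their indices. Rejected candidates are lost.
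2. Its *state* $S$ consists of at most $r$ accepted samples and at most $r$ integers from $\{0,\ldots,M\}$.
3. Candidate $z_i$ is accepted with probability $\mathrm P_i(S,z_i)$. The next state is a function of $i$, $S$ and the outcome, which is either $z_i$ or "rejected".
4. The functions $\mathrm P_i$ and the update rule are arbitrary. They are chosen at the start of each stage from the whole record.

The ends of the stages and the output classifier are arbitrary functions of the record. All choices may be randomized.

With candidates drawn from $\rho$, the method of [6] has $T=2$ and bounded $r$. Its state is the current sample, the class counts and the number of consecutive rejections. Every chain of order $r$ obtained by accepting or rejecting candidates is also covered.

**Definition 3.** Two counters $u^+,u^-$ start at $1$. A *move* adds $\sigma\min\{u^+,u^-\}$ to one of them, and a *play* consists of $T$ moves. For $\theta\in[0,1]$ let
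$$\tau=\max_{\text{plays}}\ \min\Big\{\frac{1-\theta}{u^+},\frac1{u^-}\Big\},\qquad \beta_T(\theta)=\frac{1-\tau}{\sigma},$$
where the counters are read at the end of the play.

Throughout, $m\ge2$, $1\le r\le m$, $\theta=\ln r/\ln m$, $\alpha=\theta/\sigma$ and $\beta=\beta_T(\theta)$. Since $\tau\le\min\{1-\theta,1/(1+\sigma)\}$, we have $\beta\ge\alpha$ and $\beta\ge1/(1+\sigma)$.

Call $a^\pm=(1-\tau u^\pm)/\sigma$ the *entries* of a position. They start at $(\beta,\beta)$. A move lowers one entry by $1-\sigma c\ge0$, where $c$ is the larger entry. By the definition of $\tau$,
$$\text{no play ends with }a^+>\alpha\text{ and }a^->0,\tag{1}$$
$$\text{an optimal play ends with }a^+\ge\alpha\text{ and }a^-\ge0.\tag{2}$$

## 3. Algorithm and algorithmic complexity

### 3.1. MK-MSVCR with limited memory

The basic step is a *round*. It is specified by a weight function $\omega:Z\to[1,\infty)$ with finitely many values, a finite set $\mathcal W\subset[1,\infty)$, an integer quota $N\ge1$, and integers $1\le n_w\le Nw$ for $w\in\mathcal W$.

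For each $w\in\mathcal W$, the round reads $n_w$ candidates and accepts those with $\omega(z)=w$ until $N$ have been accepted. Call this sample $\mathbf z_w$. For $0<\zeta\le1$, the *machine of accuracy $\zeta$* is $\phi_{f_\zeta}$, where
$$f_\zeta=\arg\min_{f\in\mathcal H_K}\Big\{\sum_{w\in\mathcal W}\frac1{n_w}\sum_{(x,y)\in\mathbf z_w}V(y,f(x))+\zeta^{1/q}\|f\|_K^2\Big\}.\tag{3}$$

Let $\mathcal C$ be the set of positive numbers that occur as the larger entry after fewer than $T$ moves. Then $|\mathcal C|<2^T$ and $\mathcal C\subset(0,\beta]$.

**Algorithm 1.**

*Pilot (the beginning of stage 1).* Put $\zeta_\ell=2^{-\ell}/\ell$ and $N_\ell=\lceil\ell^2\zeta_\ell^{-\sigma}\rceil$. Take the largest $\ell\ge1$ with $4\ell^2N_\ell\le r$. If there is none, set $\phi_0\equiv0$. Otherwise perform $2\ell-1$ rounds with
$$\omega(z)=2^{\min\{e(z),\ell\}},\quad\mathcal W=\{1,2,4,\ldots,2^{\ell-1}\},\quad N=N_\ell,\quad n_w=N_\ell w .$$
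Each round trains the machine of accuracy $\zeta_\ell$, and $e(z)$ counts the earlier pilot machines that misclassify $z$. Let $\phi_0$ be the plurality vote of these machines.

*Main rounds.* Set $a_0(x,y)=\alpha\mathbf 1_{\{\phi_0(x)\ne y\}}$ and $N=\lfloor m/(T2^{T^2+1})\rfloor$. In stage $t=1,\ldots,T$:

1. Perform one round with $\omega=m^{a_{t-1}}$, with $\mathcal W$ the set of all values of $\omega$ that the recursion allows, and with $n_w=\lfloor\min\{Nw,m^{(1+\sigma)\beta}\}\rfloor$.
2. For each $c\in\mathcal C$, train the machine $\phi_{t,c}$ of accuracy $m^{-c}$.
3. Let $a_t(x,y)$ be the maximum of $a_{t-1}(x,y)$ and the numbers
$$\min\{c,\ a_{t-1}(x,y)+1-\sigma c\},\qquad c\in\mathcal C,\ \phi_{t,c}(x)\ne y .$$

*Output.* Return $\phi(x)=\arg\min_y a_T(x,y)$, with ties broken in a fixed order.

If $N=0$, then $m\le C$ and any output will do.

### 3.2. Explanations of the algorithm

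(i) *Comparison with [6].* The number $a_t(x,y)$ measures the evidence against the label $y$ at $x$. Samples with strong evidence against their own label are rare, and Algorithm 1 oversamples them. The ratio in [6] is instead largest for candidates of small loss.

(ii) *Comparison with boosting.* The pilot is a form of boosting by filtering [18,9], and large multiplicative weights are used in [4,2]. Here the whole pilot runs inside the state of the chain, so it uses up no stage. Each later stage trains machines of several accuracies.

### 3.3. Algorithmic complexity

The pilot accepts at most $r/2$ samples. The state holds these samples, their round numbers and one counter for the current quota. All pilot machines can be recomputed from this state.

For $t<T$, the function $a_t$ has at most $2^{T^2}$ possible values, all known in advance. Hence the main rounds accept at most $m/2$ samples. They solve fewer than $T2^T$ problems of the form (3).

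Since $2^{\sigma\ell}\le r$, the pilot reads at most $r^{1+1/\sigma}\le m^{(1+\sigma)\beta}$ candidates. Thus Algorithm 1 is a $(T,r,m,M)$-algorithm with $m\le M\le Cm^{(1+\sigma)\beta}$.

## 4. Estimating the optimal learning rate

**Theorem 1.** *For every $0<s\le2$ and $C_s>0$, there is a Mercer kernel $K$ on a compact metric space that satisfies Assumption 1 and has the following property. For all $0<q<1$, $T\ge1$, $m\ge2$ and $1\le r\le m\le M$, the output $\phi$ of every $(T,r,m,M)$-algorithm satisfies*
$$\sup_{\rho\in\mathcal P_q(K)}\mathbb E\,\mathcal R(\phi)\ge\frac{m^{-\beta_T(\theta)}}{C(\ln 2M)^{C}} .$$

**Theorem 2.** *For every kernel satisfying Assumption 1 and every $\rho\in\mathcal P_q(K)$, the output of Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R(\phi)\le C(\ln2r)^{1+4/\sigma}\,m^{-\beta_T(\theta)} .$$

Thus $\beta_T(\theta)$ is the optimal exponent for fixed $T$ and polynomially many candidates.

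**Corollary 1.** *The optimal exponents for one and two stages are*
$$\beta_1(\theta)=\max\Big\{\frac1{1+\sigma},\frac\theta\sigma\Big\},\qquad
\beta_2(\theta)=\begin{cases}\dfrac{\sigma+\theta}{\sigma(1+\sigma)},&0\le\theta\le\dfrac{\sigma}{1+2\sigma},\\[2mm] \dfrac2{1+2\sigma},&\dfrac{\sigma}{1+2\sigma}\le\theta\le\dfrac{2\sigma}{1+2\sigma},\\[2mm] \dfrac\theta\sigma,&\dfrac{2\sigma}{1+2\sigma}\le\theta\le1.\end{cases}$$

**Corollary 2.** *For the kernel of Theorem 1, every $(2,r,m,M)$-algorithm has worst-case expected error over $\mathcal P_q(K)$ at least*
$$\frac{r^{-1/\sigma}\,m^{-1/(1+\sigma)}}{C(\ln2M)^C}.$$
*Ordinary MK-MSVCR on $m$ independent samples, with $\lambda=m^{-1/(q(1+\sigma))}$, has expected error at most $Cm^{-1/(1+\sigma)}$ on this class.*

**Remark 1.** By Corollary 2, no choice of acceptance probability $\mathrm P(z_a,z_b)$ gives the two-stage method of [6] a better worst-case exponent than random sampling, as long as $M$ is polynomial in $m$. Changing the final learner does not help either. By Corollary 1, memory $m^\theta$ with any fixed $\theta>0$ does improve the exponent.

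**Remark 2.** Both theorems also hold for the excess generalization error studied in [6]. Indeed, the Bayes risk is zero, $\mathcal E(\phi)\le2\mathcal R(\phi)$ for $Y$-valued $\phi$, and $\mathcal R(\phi_f)\le C\mathcal E(f)$ for every $f$.

**Remark 3.** Any algorithm that reads $M$ candidates can be simulated by a $(1,1,M,M)$-algorithm. By Theorem 1, its worst-case error is at least $M^{-1/(1+\sigma)}$ up to logarithms. So Algorithm 1 also reads the fewest candidates possible for its accuracy, up to logarithms.

**Remark 4.** The lower bound hides a sequence of rare subpopulations, each marked by a long random key. A sample probes only a few key bits, as in bounded-storage cryptography [14,17]. The probes are noisy, so similar keys give similar laws, as in differential privacy [7]. An acceptance rule that knows little about a key can then neither favor nor avoid the samples marked by it.

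## 5. Numerical values of the exponent

Table 1 is computed from Definition 3 with $\sigma=1$, for instance $s=2$ and $q=1/2$.

**Table 1.** The exponent $\beta_T(\theta)$ for $\sigma=1$

| $\theta$ | 0 | 1/6 | 1/3 | 1/2 | 2/3 | 5/6 | 1 |
|---|---|---|---|---|---|---|---|
| $T=1$ | 1/2 | 1/2 | 1/2 | 1/2 | 2/3 | 5/6 | 1 |
| $T=2$ | 1/2 | 7/12 | 2/3 | 2/3 | 2/3 | 5/6 | 1 |
| $T=3$ | 2/3 | 2/3 | 2/3 | 3/4 | 3/4 | 5/6 | 1 |
| $T=4$ | 3/4 | 3/4 | 3/4 | 3/4 | 4/5 | 5/6 | 1 |

The memory decides which stages are useful. At $\theta=0$ the second stage adds nothing and the third helps. At $\theta=1/3$ the reverse is true.

## 6. Conclusions

For noise-free labels, we have determined up to logarithmic factors how the best worst-case rate of Markov resampling depends on memory, stages and training set size. First-order dependence does not improve the exponent of two-stage learning. Polynomial memory does, by the amount given in Corollary 1.

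Algorithm 1 needs to know $s$ and $q$, and the powers of the logarithms have not been optimized. Noisy labels and repeated passes over a small data set are not treated.

## Appendix A

### Tools for the upper bound

The first lemma is a standard covering bound for margin errors (compare [3]).

**Lemma 1.** *Let $z_1,\ldots,z_n$ be independent with law $\rho$, and let $E\subset Z$ be measurable. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le1$ such that, for all $f\in\mathcal H_K$,*
$$n\rho(E\cap\{\phi_f(x)\ne y\})\le C\Big(\sum_{i:z_i\in E}V(y_i,f(x_i))+\|f\|_K^s+1+\Xi\Big).$$

*Proof.* Let $\delta=\min\{\varepsilon_0,1-\varepsilon_0\}/3$. For $j\ge0$ take a $\delta$-net $\mathcal G_j$ of the ball of radius $2^j$, with $\ln|\mathcal G_j|\le C2^{js}$. For $g\in\mathcal G_j$ put
$$F_g=E\cap\big(\{y\ne0,\ yg(x)\le\varepsilon_0+\delta\}\cup\{y=0,\ |g(x)|\ge\varepsilon_0-\delta\}\big),$$
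and let $k_g$ count the $z_i$ in $F_g$. Since $\mathbb Ee^{-k_g}\le e^{-n\rho(F_g)/2}$, the variable
$$\Xi=\sum_{j\ge0}\frac{2^{-j-1}}{|\mathcal G_j|}\sum_{g\in\mathcal G_j}e^{n\rho(F_g)/2-k_g}$$
has mean at most $1$. Each term is at most $\Xi$, and $\ln\Xi\le\Xi$, so
$$n\rho(F_g)/2\le k_g+\ln|\mathcal G_j|+j+1+\Xi .$$
Given $f$, take the least $j\ge0$ with $\|f\|_K\le2^j$, and $g\in\mathcal G_j$ within $\delta$ of $f$. Then $F_g$ contains the errors of $\phi_f$ in $E$, and $V(y,f(x))\ge\min\{C_1\delta,C_2\delta^2\}$ on $F_g$. The claim follows. ∎

**Proposition 1.** *Let $\rho\in\mathcal P_q(K)$. In a round with $\Phi=\int\omega\,d\rho$, every $w\in\mathcal W$ satisfies*
$$\mathbb E\,\rho\{\omega=w,\ \phi_{f_\zeta}(x)\ne y\}\le C\Phi\,(\zeta+\zeta^{-\sigma}/n_w).$$

*Proof.* For fixed $f$, the objective in (3) has mean at most $\mathcal E(f)+\zeta^{1/q}\|f\|_K^2$. Its minimum therefore has mean at most $\zeta$. Using Jensen's inequality and $s\le2$, we get
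$$\mathbb E\frac1{n_w}\sum_{\mathbf z_w}V(y,f_\zeta(x))\le\zeta,\qquad\mathbb E\|f_\zeta\|_K^s\le(\zeta^{1-1/q})^{s/2}=\zeta^{-\sigma}.\tag{4}$$

Let $E=\{\omega=w\}$ and $n=\lfloor n_w/(2\Phi)\rfloor$. If $n=0$, the claim is trivial. Otherwise $n\ge n_w/(4\Phi)$. Since $\rho(E)\le\Phi/w$, we have $n\rho(E)\le N/2$.

By Chernoff's bound, the first $n$ candidates read for $w$ contain more than $N$ points of $E$ with probability at most $e^{-N/6}$. This event contributes at most $e^{-N/6}\Phi/w\le6\Phi/n_w$. Outside it, all those points belong to $\mathbf z_w$. Apply Lemma 1 to these $n$ candidates and use (4). ∎

### Tools for the lower bound

**Lemma 2.** *Some optimal play has the property that any two consecutive moves on different counters add the same amount.*

*Proof.* Call a maximal sequence of moves on one counter a *run*. Choose an optimal play with the fewest runs. We claim that, just before the last move of any run other than the final one, the moved counter is at least the other counter. That move and the next then both add $\sigma$ times the other counter, as required.

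The claim is clear for the first run. Suppose it fails for a later, nonfinal run, say on $u^+$. Then each move of this run multiplies $u^+$ by $1+\sigma$.

Exchange this run with the following one. The moves on $u^-$ now see a smaller $u^+$, so they produce a value of $u^-$ that is no larger. The moves on $u^+$ still multiply it by at most $1+\sigma$ each. Moves are monotone in both counters, so the new play is optimal. It has fewer runs, a contradiction. ∎

Next we construct the kernel. Let $\Sigma=\{0\}\cup\{\pm1/\iota:\iota\in\mathbb N\}$ and $X=\Sigma^{\mathbb N}$, which is compact and metrizable. For $e,\iota\ge1$ and $j\ge0$ put
$$\psi_{e,\iota}(x)=\operatorname{sign}(x_e)\mathbf 1_{\{|x_e|=1/\iota\}},\qquad\kappa_{e,j}=\kappa\,2^{j(1/2-1/s)}\big(e(j+1)\big)^{-2-3/s},$$
$$K(x,x')=\sum_{e\ge1}\sum_{j\ge0}\kappa_{e,j}^2\sum_{2^j\le\iota<2^{j+1}}\psi_{e,\iota}(x)\psi_{e,\iota}(x').\tag{5}$$

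**Lemma 3.** *For small enough $\kappa=\kappa(s,C_s)>0$, (5) is a Mercer kernel satisfying Assumption 1.*

*Proof.* Each inner sum is a continuous positive semidefinite kernel bounded by $1$, and $\sum\kappa_{e,j}^2\le3\kappa^2$. So $K$ is a Mercer kernel, and $K(x,x)\le1$ for small $\kappa$.

The unit ball consists of the functions $\sum\kappa_{e,j}\vartheta_{e,\iota}\psi_{e,\iota}$ with $\|\vartheta\|_2\le1$. In the group $(e,j)$, which has $D=2^j$ coefficients, round each coefficient toward zero to a multiple of $1/U$, where
$$U=4\big(e(j+1)\big)^2\kappa_{e,j}/\epsilon .$$
At any point at most one feature of each group is nonzero. So the total uniform error is at most $\epsilon\sum_{e,j}(2e(j+1))^{-2}<\epsilon$.

If $U<1$, the group rounds to zero. Otherwise it has at most $\min\{D,U^2\}$ nonzero coefficients, and the logarithm of the number of possible results is at most
$$\min\{D,U^2\}\ln(3DU)\le(2+1/s)\,U^sD^{1-s/2}\ln(3D).$$
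For $U^2\le D$ this is immediate. For $U^2>D$ use $\ln(U/\sqrt D)\le(U/\sqrt D)^s/s$.

Finally, $U^sD^{1-s/2}=(4\kappa/\epsilon)^s(e(j+1))^{-3}$ and $\ln(3D)\le2(j+1)$. The sum over all groups is at most $C_s\epsilon^{-s}$ for small $\kappa$. ∎

From now on let
$$L=\lceil\log_2M\rceil,\qquad\gamma=1/(8L),\qquad k=L^4 .$$
Write $a\approx b$ if $a+1/M$ and $b+1/M$ are within a factor $6$ of each other.

A *block of range $n$* is a list of $k$ pairs $(\iota_e,b_e)\in\{n,\ldots,2n-1\}\times\{\pm1\}$. A *key* is an array $v=(v_{e,\iota})$ of $kn$ signs. Under the law $\chi_v$, the pairs are independent, $\iota_e$ is uniform, and $\mathbb E[b_e\mid\iota_e]=\gamma v_{e,\iota_e}$. The average of $\chi_v$ over all keys is the uniform law $\chi$.

**Lemma 4.** *Suppose $\delta=4\exp(-n/k)\le1/(2M)$. For any $[0,1]$-valued function $h$ on blocks, a uniformly random key satisfies $\chi_v(h)\approx\chi(h)$ with probability at least $1-\delta$.*

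*Proof.* Let $\Psi(v)=\chi_v(h)+1/M$. Suppose $v$ and $v'$ differ in at most $n$ places. Let $H$ count the positions $e$ of a block with $v_{e,\iota_e}\ne v'_{e,\iota_e}$. Under $\chi_v$, it is a sum of independent indicators with total mean at most $1$. Hence $\mathbb E2^H\le\exp(1)$ and $\chi_v\{H\ge L+2\}\le1/M$. Where $H\le L+1$,
$$\frac{d\chi_v}{d\chi_{v'}}\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^{L+1}\le2 .$$
It follows that $\Psi(v)\le2\Psi(v')$.

By the bounded differences inequality [15], two subsets of $\{\pm1\}^{D}$ at Hamming distance at least $\Delta$ have measures whose product is at most $\exp(-\Delta^2/D)$. Let $\Psi_0$ be a median of $\Psi$, and take $D=kn$ and $\Delta=n$. Except with probability $\delta$, the key $v$ is within distance $n$ of both $\{\Psi\le\Psi_0\}$ and $\{\Psi\ge\Psi_0\}$. Then $\Psi_0/2\le\Psi(v)\le2\Psi_0$.

Since $1/M\le\Psi\le2$, we also have
$$\Psi_0/2\le\mathbb E\Psi\le2\Psi_0+2\delta\le3\Psi_0 .$$
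As $\mathbb E\Psi=\chi(h)+1/M$, the lemma follows. ∎

**The hard distributions.** Take the play of Lemma 2 and number its moves $T,T-1,\ldots,1$ in the order played. Let $(a_t^+,a_t^-)$ be the entries before move $t$, and $(a_0^+,a_0^-)$ the final entries. Let $y_t\in\{\pm1\}$ name the counter of move $t$. Put
$$c_t=\max\{a_t^+,a_t^-\},\qquad d_t=m^{\sigma c_t}.$$
By (2) and Lemma 2, all entries are nonnegative, and
$$r\le d_0\le\cdots\le d_T\le m,\qquad d_{t+1}=d_t\ \text{ if }1\le t<T\text{ and }y_{t+1}\ne y_t.\tag{6}$$

There will be *components* $-1,0,\ldots,T$. Component $t$ has label $y_t$, where $y_{-1}=-1$ and $y_0=1$. Its mass is
$$\mu_{-1}=\eta m^{-a_0^-},\qquad\mu_t=\eta m^{-a_t^{y_t}}\quad(t\ge0).$$
The number $\eta\le1/(T+2)$ is fixed in Proposition 3.

For $t\ge0$, let $p(t)$ be the last index before $t$ with label $-y_t$. Define $J_{-1}=\emptyset$ and $J_t=J_{p(t)}\cup\{t\}$. Three facts hold for $0\le t\le T$.

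- **(F1)** Among components of index at most $t$, the last ones of the two labels are $t$ and $p(t)$. Their masses are the two numbers $\eta m^{-a_t^\pm}$. For $t\ge1$, the mass $\mu_t$ is $d_t/m\le1$ times that of the previous component with the same label.
- **(F2)** If $l\ge t$, then $J_l\cap\{0,\ldots,t-1\}=J_{p(t)}$. Indeed, the first term of $l,p(l),p(p(l)),\ldots$ that is at most $t$ must be $t$ or $p(t)$.
- **(F3)** If $t\in J_l$ for some $l>t$, then $y_{t+1}\ne y_t$. Indeed, $t=p(l')$ for some $l'>t$.

Let $n_t$ be the least power of two that is at least $k^2L^2d_t$. Draw independent uniform keys $v_0,\ldots,v_T$, with $v_t$ of range $n_t$.

We use points of $X$ of the following form. The first coordinate is $1$. It is followed by blocks $0,\ldots,T$ of ranges $n_0,\ldots,n_T$, with each pair $(\iota,b)$ written as $b/\iota$. All further coordinates are $0$. For $J\subset\{0,\ldots,T\}$, let $\nu_J$ make the blocks independent, with law $\chi_{v_t}$ for $t\in J$ and the uniform law for $t\notin J$.

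The distribution $\tilde\rho$ picks component $l$ with probability $\mu_l$, and then returns $x\sim\nu_{J_l}$ with label $y_l$. It puts the remaining mass on the origin with label $0$. A candidate from component $l$ is a *carrier* of $v_t$ if $t\in J_l$.

**Proposition 2.** *Let $M$ be larger than a constant depending on $T$. Run any $(T,r,m,M)$-algorithm on $\tilde\rho$. With probability at least $3/4$ over the keys, candidates and coins, its output has error at least $\eta m^{-\beta}/7$ under $\tilde\rho$.*

*Proof.* Include among the coins independent uniform numbers that decide the acceptances. Then $z_i$ is accepted exactly when it lies in a set $A_i$ determined by the coins, $i$, the record of earlier stages and the current state. Write $A_i^y=\{x:(x,y)\in A_i\}$.

Call a time $i$ *calm* if, for every $t$, at most $Qd_t$ carriers of $v_t$ have been accepted before time $i$ during stages $1,\ldots,t$. Here
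$$B=6^{T+1},\qquad Q=16T^2B .$$
The same definition applies to the end of the execution. Call a time $i$ in stage $j$ *balanced* if
$$\nu_J(A_i^y)\approx\nu_{J\setminus\{t\}}(A_i^y)\quad\text{for all }t\ge j-1,\ J\ni t,\ y=\pm1.\tag{7}$$

*Step 1: calm times are balanced.* Fix $t$. Condition on the other keys, the coins, the component of every candidate, and the values of all candidates that are not carriers of $v_t$. These data are independent of $v_t$.

Consider a calm time $i$ in a stage $j\le t+1$. Describe it by three items:

- the index $i$;
- the current state;
- the indices and values of the carriers of $v_t$ accepted before time $i$ in stages $1,\ldots,t$.

This description determines $A_i$. Indeed, we can replay the algorithm up to time $i$ or the end of stage $t$, whichever comes first. Non-carriers are known, listed carriers are accepted, and all other carriers are rejected and lost. The replay gives the record of the stages before $j$, and the description supplies the state. In the same way, for $t=T$, the list at a calm end determines the output $\phi$.

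For large $M$ every range is at most $M^2$, so a sample has at most $\exp(CkL)$ possible values. The state holds at most $r\le d_t$ samples and $r$ integers, and the list has at most $Qd_t$ items. So there are at most $\exp(CkLd_t)$ descriptions.

For each description and each $J\ni t$ and $y$, apply Lemma 4 to the conditional $\nu_{J\setminus\{t\}}$-probability of $A_i^y$ given block $t$. This function does not depend on $v_t$. Each application fails with probability at most $4\exp(-kL^2d_t)$. Treat the set $F=\{x:\phi(x)\ne y_T\}$ in the same way.

By a union bound, for large $M$ the following event $\mathcal G$ has probability at least $7/8$: every calm time is balanced, and if the end is calm, then
$$\nu_{J_T}(F)\approx\nu_{J_{p(T)}}(F).\tag{8}$$

*Step 2: balanced times yield few carriers.* Let $i$ be a balanced time in stage $j$. Let $t\ge j$, and let $l$ be a component with $t\in J_l$. Let $l'\in\{j-1,p(j-1)\}$ have the same label $y$ as $l$.

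By (F2), the sets $J_l$ and $J_{l'}$ agree below $j-1$. Changing the other blocks one at a time and using (7) gives
$$\nu_{J_l}(A_i^y)\le B\big(\nu_{J_{l'}}(A_i^y)+1/M\big).$$

Moreover, $\mu_l/\mu_{l'}\le d_t/m$. If $y=y_t$, this follows from (F1), because $l'<t\le l$. If $y\ne y_t$, then $l>t$, and (F3) gives $y_{t+1}=y$. In that case (F1) and (6) give $\mu_l/\mu_{l'}\le d_{t+1}/m=d_t/m$.

At most $T$ components carry $v_t$. So, given the keys, the coins and the past, the probability that $z_i$ is an accepted carrier of $v_t$ is at most
$$TB\,\frac{d_t}{m}\Big(\tilde\rho(A_i)+\frac1M\Big).$$
Whether time $i$ is balanced is determined before $z_i$ is drawn. Also $\mathbb E\sum_i\tilde\rho(A_i)\le m$. Hence the expected number of carriers of $v_t$ accepted at balanced times of stages $1,\ldots,t$ is at most $2TBd_t$. By Markov's inequality, with probability at least $7/8$ this number is at most $Qd_t$ for every $1\le t\le T$. For $t=0$ there is nothing to count.

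*Step 3: conclusion.* Suppose that both $\mathcal G$ and the event of Step 2 occur. If some acceptance were the first to destroy calmness, all times up to and including it would be calm, hence balanced. This contradicts Step 2. So the end is calm and (8) holds.

Components $T$ and $p(T)$ have opposite labels, and both have mass $\eta m^{-\beta}$. The error of $\phi$ is therefore at least
$$\eta m^{-\beta}\big(\nu_{J_T}(F)+1-\nu_{J_{p(T)}}(F)\big)\ge\eta m^{-\beta}\Big(\frac16-\frac1M\Big)\ge\frac{\eta m^{-\beta}}7 .\qquad∎$$

**Proposition 3.** *Let $K$ be the kernel (5), and let $M$ be large. There is a choice of $\eta\ge1/(CL^C)$ such that, for all keys, $\tilde\rho$ is within total variation distance $C\exp(-L^2/C)$ of some $\rho\in\mathcal P_q(K)$.*

*Proof.* Using the pairs of block $t$, define
$$g_t(x)=\frac1{\gamma k}\sum_{e=1}^kb_e\,(v_t)_{e,\iota_e}.$$
This is a combination of $kn_t$ features of (5), with coefficients $\pm1/(\gamma k)$. The weight of each of these features satisfies $\kappa_{e,j}^{-2}\le CL^Cn_t^{2/s-1}$. Hence
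$$\|g_t\|_K^2\le CL^Cd_t^{2/s}=CL^Cm^{c_t(1-q)/q}.$$

In component $l$, the function $g_t$ has mean $\mathbf 1_{\{t\in J_l\}}$. Call a draw *typical* if every $g_t$ is within $1/(4T+4)$ of this mean. By Hoeffding's inequality and $k\gamma^2=L^2/64$, atypical draws have probability at most $C\exp(-L^2/C)$. Obtain $\rho$ by moving them to the origin with label $0$. Every function in $\mathcal H_K$ has zero loss there.

Put
$$f_{-2}=2\psi_{1,1},\qquad f_t=-2\psi_{1,1}+4\sum_{t'=0}^ty_{t'}g_{t'}\quad(-1\le t\le T).$$
Induction on $l$ gives $-1+2\sum_{t\in J_l}y_t=y_l$. So $f_t$ is within $1$ of $2y_l$ on typical points of each component $l\le t$. In particular, $\mathcal E(f_T)=0$.

By (F2), $f_{t-1}$ is within $1$ of $-2y_t$ on typical points of every component $l\ge t$. This also holds for $t=-1$. So $f_{t-1}$ has positive loss only on components $l\ge t$ with label $y_t$, and that loss is at most $4$. Thus
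$$\mathcal E(f_{t-1})\le4(T+2)\mu_t .$$

For $0\le t\le T$, apply this bound to the lighter of the components $t$ and $p(t)$, whose mass is $\eta m^{-c_t}$. With $c_{-1}=0$, we obtain a function $h_t$ satisfying
$$\mathcal E(h_t)\le\xi_t/2,\qquad\|h_t\|_K^2\le\Lambda\,m^{c_{t-1}(1-q)/q}.$$
Here $\xi_t=8(T+2)\eta m^{-c_t}$, and $1\le\Lambda\le CL^C$ depends on neither $\eta$ nor the keys. The same bounds hold for $t=T+1$, with $h_{T+1}=f_T$ and $\xi_{T+1}=0$.

Choose $\eta=(2\Lambda)^{-q/(1-q)}/(8T+16)$. If $\lambda^q\ge\xi_{-1}$, the zero function has risk at most $\lambda^q$. Otherwise $\xi_t\le\lambda^q<\xi_{t-1}$ for some $0\le t\le T+1$, and
$$\mathcal E(h_t)+\lambda\|h_t\|_K^2\le\frac{\lambda^q}2+\lambda^q\,\xi_{t-1}^{(1-q)/q}\,\Lambda\,m^{c_{t-1}(1-q)/q}=\lambda^q .$$
Hence $\rho\in\mathcal P_q(K)$. ∎

## Appendix B

**Proof of Theorem 1.** Use the kernel of Lemma 3. Increasing $M$ enlarges the class of algorithms, so we may assume that $M$ exceeds a large constant. By Proposition 2, some choice of keys gives expected error at least $3\eta m^{-\beta}/28$ under $\tilde\rho$.

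Replace $\tilde\rho$ by the distribution $\rho$ of Proposition 3, both for the $M$ candidates and for the test point. The expected error changes by at most $C(M+1)\exp(-L^2/C)$. Since $\eta m^{-\beta}\ge M^{-1/\sigma}/(CL^C)$, this change is at most $\eta m^{-\beta}/28$ for large $M$. The theorem follows. ∎

**Proof of Theorem 2.** *The pilot.* Let $\Phi$ and $\Phi'$ be the values of $\int\omega\,d\rho$ before and after a pilot round. By Proposition 1,
$$\mathbb E[\Phi'\mid\text{past}]\le\Phi+C\Phi\sum_{w\in\mathcal W}w\Big(\zeta_\ell+\frac{\zeta_\ell^{-\sigma}}{N_\ell w}\Big)\le\Big(1+\frac{2C}\ell\Big)\Phi .$$
After $2\ell-1$ rounds, $\mathbb E\Phi$ is therefore bounded by a constant. If $\phi_0$ misclassifies $z$, then at least $\ell$ machines do, so the final weight of $z$ is $2^\ell$. Hence $\mathbb E\mathcal R(\phi_0)\le C2^{-\ell}$.

The choice of $\ell$ gives $2^{\sigma\ell}\le r\le C\ell^{4+\sigma}2^{\sigma\ell}$. Put $\Phi_t=\int m^{a_t}d\rho$. Since $m^\alpha=r^{1/\sigma}$,
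$$\mathbb E\Phi_0\le1+r^{1/\sigma}\mathbb E\mathcal R(\phi_0)\le C(\ln2r)^{1+4/\sigma}.$$
If there is no pilot, then $r\le C$ and this bound is trivial.

*The main rounds.* The update rule gives
$$\Phi_t\le\Phi_{t-1}+\sum_{a}\sum_{c\in\mathcal C}m^{\min\{c,\,a+1-\sigma c\}}\rho\{a_{t-1}=a,\ \phi_{t,c}(x)\ne y\},$$
where $a$ runs over the possible values of $a_{t-1}$. By Proposition 1, each probability on the right has conditional mean at most
$$C\Phi_{t-1}\big(m^{-c}+m^{\sigma c-1-a}+m^{\sigma c-(1+\sigma)\beta}\big).$$
The third term is at most the first, because $c\le\beta$. The double sum has at most $C$ terms. So $\mathbb E\Phi_t\le C\,\mathbb E\Phi_{t-1}$.

*The output.* Fix $x$. We claim that at most one label has $a_T(x,y)<\beta$. Suppose two distinct labels do. Name them $y^+$ and $y^-$, with $y^+\ne\phi_0(x)$. We construct a play whose entries $A^\pm$ after $T-t$ moves satisfy
$$a_t(x,y^\pm)<A^\pm .$$

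This holds for $t=T$. Suppose it holds for some $t\ge1$. Then $c=\max\{A^+,A^-\}$ belongs to $\mathcal C$. The value $\phi_{t,c}(x)$ differs from one of the two labels. Call that label $y$ and its entry $A$. Then
$$\min\{c,\ a_{t-1}(x,y)+1-\sigma c\}\le a_t(x,y)<A\le c,$$
so $a_{t-1}(x,y)<A-(1-\sigma c)$. Make the move that lowers $A$. The inequality for the other label persists because $a_{t-1}\le a_t$.

At $t=0$ we get $A^+>\alpha$ and $A^->0$, contrary to (1). This proves the claim. Therefore $\phi(x)\ne y$ implies $a_T(x,y)\ge\beta$, and
$$\mathbb E\mathcal R(\phi)\le m^{-\beta}\,\mathbb E\Phi_T\le C(\ln2r)^{1+4/\sigma}m^{-\beta}.\qquad∎$$

**Proof of Corollary 1.** One move ends at $(1+\sigma,1)$ or $(1,1+\sigma)$, so $\tau=\min\{1-\theta,1/(1+\sigma)\}$. Two moves end at $(1+2\sigma,1)$, $(1+\sigma,1+\sigma)$ or $(1,1+2\sigma)$, so
$$\tau=\max\Big\{\frac{1-\theta}{1+\sigma},\ \min\Big\{1-\theta,\frac1{1+2\sigma}\Big\}\Big\}.$$
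Substitute these values in Definition 3. ∎

**Proof of Corollary 2.** Corollary 1 gives $\beta_2(\theta)\le1/(1+\sigma)+\theta/\sigma$, so the first statement follows from Theorem 1. For the second, apply Proposition 1 with $\omega\equiv1$, $N=n_1=m$ and $\zeta=m^{-1/(1+\sigma)}$. ∎
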